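# Deciding History Independence of Local Reconfigurable Action Theories for Catalogues of Every Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a reconfigurable action theory (RAT), loading and unloading a module may change the world state. A system is *history independent* if its state depends only on which modules are active. We ask whether a schematic description is history independent over every finite set of objects. We consider local schemas, whose only actions are loads and unloads, governed by deterministic quantifier-free effect laws, without static laws or blocking. We prove that the question is PSPACE-complete for every fixed positive arity bound and EXPSPACE-complete in general. The same bounds hold for quantifier-free dynamic programs (DynProp), where decidability beyond unary input or unary auxiliary relations was left open by Schwentick, Vortmeier and Zeume in 2015. The proof shows that, after each object is replaced by a column of copies, the reachable patterns of a history-independent system form abelian groups and obey a local-to-global principle. In contrast, independence of the loading order alone is undecidable, already at arity two.

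## 1. Introduction

An agent harness loads and unloads components throughout a session. Its designer would like the resulting state to depend on the components that are present, and not on the order of their arrival or on components that have come and gone. Reverting the effects of a removed component is a design goal of Cordis, the framework underlying DeepSeek Harness [2].

Ji's Reconfigurable Action Theories [1] give such questions a causal semantics. Ji proves sufficient conditions under which two modules with disjoint vocabularies can be loaded in either order, and shows that unloading and reloading need not restore a state. These results concern a fixed finite catalogue. A harness, however, often has one module for each tool, or for each pair of an agent and a provider, and these modules update shared fluents. We therefore ask for an exact test that covers catalogues of every size.

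Consider a module $\mathit{link}(x,y)$ connecting agent $x$ to provider $y$. Loading it causes $\mathit{served}(x)$, and unloading it causes $\neg\mathit{served}(x)$. All loading orders agree. Yet an agent with one link is marked as unserved if a second link has been loaded and removed. A saturating $n$-bit reference counter repairs this defect when there are fewer than $2^n$ objects, and fails when there are more. Tests on small catalogues thus do not settle the question.

The same question is known in database theory. A dynamic program [3] updates auxiliary relations as tuples are inserted and deleted. Schwentick, Vortmeier and Zeume [4] proved that history independence of quantifier-free programs is decidable when the input relations or the auxiliary relations are at most unary. They left open every case in which both have arity at least two. We know of no later resolution.

We obtain the following results.

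1. *A local-to-global principle.* For a history-independent quantifier-free program of arity at most $k$, we enrich states to *profiles*. A profile is realizable exactly when its restrictions to at most $k$ objects are realizable (Theorem 1).
2. *Decidability and complexity.* History independence of local RAT schemas is PSPACE-complete for each fixed $k\ge1$, and EXPSPACE-complete for unbounded arity (Theorem 2). The same holds in the setting of [4], which resolves all the open cases of history independence listed there (Corollary 2).
3. *The role of unloading.* Whether a local schema is independent of the loading order alone is undecidable for $k=2$ (Theorem 3).

For fixed arity, checking all catalogues thus lies in the same complexity class as reachability in one ground RAT system [1].

Section 2 recalls the two formalisms, and Section 3 defines local schemas. Section 4 develops the structure theory, and Section 5 proves the complexity results. Sections 6 and 7 discuss related work and limitations.

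## 2. Preliminaries

Write $[n]=\{1,\dots,n\}$, $\mathbb N=\{1,2,\dots\}$, and $\triangle$ for symmetric difference.

### 2.1. Reconfigurable action theories

A RAT system [1] has a core and finitely many modules. Each basic fluent belongs to the core or is private to one module. A configuration $\langle K,s\rangle$ consists of the set $K$ of active modules and values $s$ for their fluents and those of the core. An inactive module can be loaded, and an active module can be unloaded.

We use only basic fluents, laws of the form $a\ \mathsf{causes}\ \ell\ \mathsf{if}\ \varphi$, and initializers that return one assignment. In this fragment the causal semantics takes a simple form. The *effects* of $a$ are the heads of those laws for $a$, in the core or an active module, whose conditions hold in $s$. Effects on fluents removed by $a$ are discarded. If the remaining effects are consistent, there is exactly one successor. In it the effects hold, newly introduced fluents have their initializer values, and all other fluents keep their values.

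### 2.2. Quantifier-free dynamic programs

A vocabulary $\tau$ consists of *module symbols* and *fluent symbols*, of arity at most $k$, where $k\ge1$. Nullary symbols are allowed, there are no constants, and arities are written in unary. A *state* on a finite set $U$ assigns a truth value to each atom over $U$. An atom $t$ with a module symbol is an *instance*, and $\arg(t)$ is its set of arguments. The true instances are *active*.

A *program* gives, for each fluent symbol $f$:

- a quantifier-free equality formula for its initial value;
- for each module symbol $M$, a quantifier-free formula $\varphi_{M,f}(\bar x;\bar y)$ over $\tau$ and equality.

In the initial state $\mathsf{In}_U$, no instance is active. *Toggling* $t=M(\bar a)$ in a state $S$ produces the state $S\cdot t$. It reverses the value of $t$, leaves other instances unchanged, and gives each $f(\bar b)$ the value of $\varphi_{M,f}(\bar a;\bar b)$ in $S$. This formula can distinguish loading from unloading by testing $M(\bar x)$. A state is *reachable* if toggles produce it from $\mathsf{In}_U$.

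Initial states and toggles commute with renaming objects. For $B\subseteq U$, they also satisfy

$$\mathsf{In}_U|_B=\mathsf{In}_B,\qquad (S\cdot t)|_B=(S|_B)\cdot t\quad\text{if }\arg(t)\subseteq B. \tag{1}$$

This is the substructure lemma of [5].

A program is *history independent* if, for every finite $U$, reachable states with the same active instances are equal. The following criterion is a form of [4, Lemma 6.2].

**Lemma 1.** *A program is history independent iff, for all reachable $S$ and all instances $t,t'$,*

$$S\cdot t\cdot t=S,\qquad S\cdot t\cdot t'=S\cdot t'\cdot t. \tag{2}$$

*Proof.* Both sides of each equation have the same active instances, so the equations are necessary. Conversely, they allow us to sort any sequence of toggles and cancel repetitions. What remains depends only on the final active set. ∎

## 3. Local RAT schemas

**Definition 1.** A *local RAT schema* has a vocabulary as above and the following components.

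(i) Each fluent symbol belongs to the core or to one module symbol $M$. In the latter case, $f(\bar a,\bar b)$ is private to $M(\bar a)$.

(ii) Each law belongs to the core or to some $M(\bar z)$ and has the form $a\ \mathsf{causes}\ \ell\ \mathsf{if}\ \varphi$. Here $a$ loads or unloads some $N(\bar x)$, and $\varphi$ is quantifier-free and may use equality. The law mentions only core fluents and those of its owner. Every variable of $\varphi$ and $\bar z$ occurs in $a$ or $\ell$. No action has complementary effects in any configuration.

(iii) Each private fluent symbol has a quantifier-free initializer formula in its own argument variables. It is evaluated before loading, with absent fluents read as false.

(iv) Each core fluent symbol has an initial value given by a quantifier-free equality formula.

Grounding over a finite set $U$ gives a RAT system whose modules are the instances over $U$. Initially no module is active. The schema is *history independent* if, in every grounding, reachable configurations with the same active set are equal.

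**Proposition 1.** *Local schemas and programs can be translated into each other in polynomial time, preserving the arity bound. For each $U$, the translations preserve the transition system of reachable states, including the active sets.*

*Proof.* Represent a configuration by making its active instances true and its absent fluents false. An action and a fluent atom determine all variables of any law that could affect that atom. Hence the existence of a positive or negative effect is expressed by a quantifier-free disjunction over the laws, each guarded by the activity of its owner. The update formula gives false if the fluent is absent after the action, and uses the initializer if the fluent is new. Otherwise it applies the effects and inertia.

Conversely, put all fluents of a program in the core, and add core fluents that mirror the instances. Express each update by one law with condition $\varphi_{M,f}$ and head $f(\bar y)$, and one with condition $\neg\varphi_{M,f}$ and head $\neg f(\bar y)$. ∎

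We work with programs from now on.

## 4. Properties of history-independent programs

Throughout this section the program is history independent, unless stated otherwise. Let $S(U,K)$ be its reachable state on $U$ with active set $K$. Then $S(U,K)\cdot t=S(U,K\triangle\{t\})$, and every permutation of $U$ that preserves $K$ preserves $S(U,K)$. By (1), objects occurring in no active instance can be removed without changing the state on the others.

We want to add two reachable patterns by gluing the active sets that produce them. The difficulty is that the two parts interact through their shared objects. We remove this interaction by replacing each shared object with a number of copies whose total influence cancels.

### 4.1. Cancelling interchangeable copies

Let $T$ be the number of states on $2k+2k^2$ objects, and put $p=4k\cdot T!$. The algorithm in Section 5 never computes $p$.

**Lemma 2.** *Let $U$ be the disjoint union of $B$ and $m$ copies $Z\times\{i\}$ of a set $Z$, where $p\mid m$. Suppose that $K$ is invariant under permuting the copies and that no instance in $K$ meets two copies. Then $S(U,K)|_B=S(B,K_B)$, where $K_B$ consists of the instances of $K$ over $B$.*

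*Proof.* Assume $m>0$. The set $K\setminus K_B$ is a union of orbits $\{t_1,\dots,t_m\}$, where $t_i$ meets copy $i$. It suffices to show that removing one orbit preserves the value of each atom $\alpha$ over $B$.

Let $K_0$ be $K$ without this orbit, and put $K_j=K_0\cup\{t_1,\dots,t_j\}$. Let $v_j$ be the value of $\alpha$ in $S(U,K_j)$. We must prove $v_0=v_m$.

Let $B_0$ consist of the arguments of $\alpha$ and the arguments of $t_1$ in $B$. Let $Y\times\{i\}$ be the remaining arguments of $t_i$. Put

$$V=B_0\cup\bigl(Y\times([k]\cup\{m-k+1,\dots,m\})\bigr),\qquad \sigma_j=S(U,K_j)|_V\quad(k\le j\le m-k).$$

There are at most $T$ possible values of $\sigma_j$.

Suppose $k\le j<m-k$. In $K_j$, copy $j+1$ is interchangeable with each of the last $k$ copies. An atom that meets copy $j+1$ misses one of these $k$ copies. Thus $\sigma_j$ determines the state on $V\cup(Y\times\{j+1\})$. Toggling $t_{j+1}$ there and restricting to $V$ gives $\sigma_{j+1}$. So $\sigma_{j+1}$ is a function of $\sigma_j$, and this function does not depend on $j$.

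In $K_{j+1}$, copy $j+1$ is interchangeable with each of the first $k$ copies. The same argument shows that $\sigma_j$ is a fixed function of $\sigma_{j+1}$.

Since $m-2k\ge T$, two terms at some distance $\rho\le T$ are equal. Applying the two functions shows that the entire sequence has period $\rho$.

Toggling $t_1,\dots,t_k$ in $\sigma_j$ gives $\alpha$ the value $v_{j-k}$, because the resulting active set differs from $K_{j-k}$ by a permutation of the copies. Similarly, toggling $t_{m-k+1},\dots,t_m$ gives the value $v_{j+k}$. Put $e=2k\rho$. Then $2k\le e\le m-2k$, and $\rho$ divides both $e$ and $m$. Hence $\sigma_k=\sigma_{e+k}$ gives $v_0=v_e$, and $\sigma_{e-k}=\sigma_{m-k}$ gives $v_e=v_m$. ∎

For the introductory example, Lemma 2 says that an agent linked to $p$ interchangeable providers has the same fluent values as an agent with no links. No history-independent local schema can record whether an agent has a provider.

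### 4.2. Profiles

Fix a name $\star$, which will represent unused objects.

**Definition 2.** A *profile* on a finite set $A\not\ni\star$ is a truth assignment to the atoms over $(A\cup\{\star\})\times\mathbb N$ that is invariant under permutations within each *column* $\{a\}\times\mathbb N$.

An atom has at most $k$ arguments, so the first $k$ rows determine a profile. We store profiles in this form, and we do not count $\star$ among their columns. The following notions apply to arbitrary programs and profiles.

- The *restriction* $X|_B$ keeps the columns of $B$ and $\star$. It is a *face* if $|B|\le k$.
- *Copying* column $a$ to a new name $a'$ divides it into two infinite columns. By symmetry, the choice of division is irrelevant.
- For $X$ on $B\subseteq A$, the *padding* $X^A$ copies $\star$ to each name in $A\setminus B$.
- The *first row* $X[1]$ is the state on $A$ read from $A\times\{1\}$.
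- The profile $0_A$ is given by the initial formulas, with no active instances.

An *assembly* $W=(U,K,w)$ consists of a finite set $U$, a set $K$ of instances over $U$, and *weights* $w:U\to\mathbb Z$. Write $W\triangle t$ for $(U,K\triangle\{t\},w)$.

To *expand* $W$, choose integers $n(a)\ge0$ with $n(a)\equiv w(a)\pmod p$, and any $n(\star)\ge0$. The objects of the expansion are the pairs $(a,i)$ with $i\in[n(a)]$. A *lift* of $M(a_1,\dots,a_r)$ is an instance

$$M\bigl((a_1,h(a_1)),\dots,(a_r,h(a_r))\bigr),$$

where $h$ chooses one row for each distinct argument. The active set of the expansion consists of all lifts of members of $K$. By history independence, it determines a state.

No lift contains two different objects of one column. Hence Lemma 2, with $|Z|=1$, allows us to remove $p$ objects from a column without changing the state on the remaining objects. Objects of column $\star$ can be removed freely. Thus *any two expansions of $W$ agree on their common atoms*.

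For $A\subseteq U$, define the profile $\pi_A(W)$ by evaluating each atom in any expansion that contains it. Profiles of this form are *realizable*. Let $G(A)$ be the finite set of realizable profiles on $A$.

*Splitting* an object $a$ of an assembly adds a new object $a'$ and divides the weight of $a$ between the two. For every instance in $K$ containing $a$, it also adds the instance obtained by replacing all occurrences of $a$ by $a'$.

**Lemma 3.** *Let $X=\pi_A(W)$.*

(i) *Deleting an object outside $A$ of weight zero, together with its instances, preserves $X$.*

(ii) *Splitting an object $a$ preserves $X$. If $a\in A$, the new profile on $A\cup\{a'\}$ is obtained by copying column $a$. Adding an object that occurs in no instance, with any weight, corresponds to padding.*

(iii) *$X$ is realized by an assembly with any prescribed weights on $A$.*

(iv) *$X[1]$ is, up to renaming, a restriction of a reachable state. If all weights on $A$ are $1$, then $\pi_A(W\triangle t)[1]=X[1]\cdot t$ for $t$ over $A$. If all weights on $U$ are $1$, then $\pi_U(W)[1]=S(U,K)$.*

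*Proof.* For (i), choose $n(a)=0$. For (ii), joining columns $a$ and $a'$ turns an expansion of the split assembly into an expansion of $W$. The same holds for an unused object and $\star$. For (iii), split off from each $a\in A$ an object that carries the unwanted weight.

The first claim of (iv) holds by definition. For the other two, choose $n(a)=1$ whenever $w(a)=1$. An instance over such objects then has exactly one lift. ∎

### 4.3. Updating a profile

The effect of a toggle on a profile can be computed without knowing an assembly that realizes it.

**Lemma 4.** *For every program, history independent or not, there is a computable operation $X*(t,c)$ on profiles. Here $X$ is a profile on $A$, $t$ is an instance over $A$, and $c:\arg(t)\to\mathbb Z$. It has the following properties.*

(i) *It commutes with renaming and with restriction to sets containing $\arg(t)$.*

(ii) *If the program is history independent and $c$ agrees with the weights of $W$, then $\pi_A(W)*(t,c)=\pi_A(W\triangle t)$.*

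(iii) *If $c$ takes values in $\{-1,0,1\}$, the computation uses states on at most $(|A|+2k+1)(k+2)$ objects and recursion depth at most $k$.*

*Proof.* We use recursion on the number of arguments $a$ with $c(a)<k$.

Suppose there are none. Restrict $X$ to the first $c(a)$ rows in each column $a\in\arg(t)$, and to the first $k$ rows in the other columns. Toggle all lifts of $t$ in lexicographic order. To obtain the new value of an atom, renumber its rows within each column as $1,2,\dots$ in order of first occurrence, and read off the result. This defines a profile for every program. Property (ii) follows from (1), using an expansion with $n(a)=c(a)$ on $\arg(t)$.

Otherwise, let $a$ be the first argument with $c(a)<k$. Put $v=k+|c(a)|$ and $u=v+c(a)$, so that $u,v\ge k$. Let $t'$ and $t''$ result from $t$ by replacing $a$ with new names $a'$ and $a''$. Keeping the weights of the other arguments, proceed as follows.

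1. Copy column $a$ to $a'$. Apply the operation to $t'$, with weight $u$ at $a'$.
2. Copy column $a'$ to $a''$. Apply the operation to $t''$, with weight $v$ at $a''$.
3. Drop columns $a$ and $a''$, and rename $a'$ to $a$.

To prove (ii), carry out these steps on $W$. Step 1 splits $a$ into $a$ and $a'$, with weights $-v$ and $u$, and toggles $t'$. Step 2 splits $a'$ into $a'$ and $a''$, with weights $c(a)$ and $v$, and toggles $t''$.

The second toggle undoes the first on $a''$. Therefore $a$ and $a''$ are now the two parts of a split object of weight $-v+v=0$. By Lemma 3(i) and (ii), both can be deleted. What remains is $W\triangle t$, with $a'$ in place of $a$.

Property (i) holds for each step, by (1). For (iii), we have $u,v\le k+2$, and each level of the recursion adds two columns. ∎

By Lemma 3(iii), realizable profiles are closed under $*(t,c)$ for *every* $c$. They are also closed under renaming, restriction and padding.

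### 4.4. A local-to-global principle

Let $X,X'\in G(A)$. Choose assemblies $W,W'$ that realize them, give weight zero to all of $A$, and share no other objects. Let $W\oplus W'$ have the objects and weights of both, and the symmetric difference of their instance sets. Define

$$X+X'=\pi_A(W\oplus W').$$

**Proposition 2.** *This operation is well defined and makes $G(A)$ an abelian group with identity $0_A$. Restriction and padding are homomorphisms.*

*Proof.* We can construct $W\oplus W'$ from $W$ by adding the other objects of $W'$ as unused objects and then toggling each instance of $W'$. By Lemmas 3(ii) and 4(ii), the resulting profile on $A$ depends only on $X$ and $W'$. Symmetrically, it depends only on $W$ and $X'$. Changing one representative at a time shows that it depends only on $X$ and $X'$.

Associativity, commutativity and the identity law follow from those of $\oplus$. In the sum of $p$ copies of $W$, the instances over $A$ cancel because $p$ is even. Expand all copies alike and apply Lemma 2, taking $B$ to be the columns of $A\cup\{\star\}$. This gives $pX=0_A$, so $X$ has an inverse.

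For restriction to $B\subseteq A$, the objects in $A\setminus B$ have weight zero. By Lemma 3(i), we may delete them from $W$, $W'$ and $W\oplus W'$ without changing the profiles on $B$. After this deletion, the third assembly is the sum of the first two over $B$. Hence $(X+X')|_B=X|_B+X'|_B$.

Finally, adding unused objects of weight zero to $A$ commutes with $\oplus$. ∎

Call a family of subgroups $H(A)\le G(A)$ *stable* if it is closed under renaming, restriction and padding.

**Theorem 1 (Local-to-global principle).** *Let the program be history independent, and let $H$ be a stable family. A profile $X$ on $A$ belongs to $H(A)$ iff every face $X|_J$ belongs to $H(J)$. In particular, a profile is realizable iff all its faces are realizable.*

*Proof.* Necessity follows from closure under restriction. For sufficiency, define an element of $H(A)$ by

$$Y=\sum_{J\subseteq A,\ |J|\le k}\ \sum_{I\subseteq J}(-1)^{|J\setminus I|}\,(X|_I)^A .$$

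Let $B\subseteq A$ with $|B|\le k$. The definition of padding gives $\bigl((X|_I)^A\bigr)|_B=(X|_{I\cap B})^B$. By Proposition 2, we may restrict the sum term by term.

If $J\not\subseteq B$, choose $a\in J\setminus B$. For $I\subseteq J\setminus\{a\}$, the terms for $I$ and $I\cup\{a\}$ cancel. Therefore

$$Y|_B=\sum_{I\subseteq B}\Bigl(\sum_{I\subseteq J\subseteq B}(-1)^{|J\setminus I|}\Bigr)(X|_I)^B=X|_B .$$

Every atom lies in a face, so $Y=X$. ∎

### 4.5. Assemblies of bounded depth

To compute the realizable faces, we show that they have witnesses of small tree-depth [11]. An assembly has *depth at most $d$ over $A$* if it satisfies three conditions:

- all its weights lie in $\{-1,0,1\}$;
- its weights on $A$ are zero;
- its objects outside $A$ can be arranged in a rooted forest, with at most $d$ nodes on each branch, so that the arguments outside $A$ of each instance in $K$ lie on one branch.

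Let $G_d(A)$ be the set of profiles on $A$ of such assemblies. Let $L$ be the number of atoms over $k(k+1)$ objects.

**Proposition 3.** *For every $A$, $G(A)=G_{2kL}(A)$.*

*Proof.* The set $G_d(A)$ contains $0_A$ and is closed under addition, since we can take the disjoint union of two forests. As $G(A)$ is finite, $G_d(A)$ is a subgroup. The family $G_d$ is stable by Lemma 3(i) and (ii).

Since $|G([k])|\le2^L$, the chain

$$G_0([k])\le G_{2k}([k])\le G_{4k}([k])\le\cdots$$

has at most $L$ strict inclusions. Hence $G_d([k])=G_{d+2k}([k])$ for some $d\le2kL$. Padding and restricting gives the same equality on smaller sets. Theorem 1 then gives

$$G_d(A)=G_{d+2k}(A)\qquad\text{for every }A. \tag{3}$$

We claim that $G_d(A)$ is closed under $*(t,c)$ when $c$ takes values in $\{-1,0,1\}$. Take a witness for $X\in G_d(A)$ and modify it in three steps.

1. Split off from each $a\in\arg(t)$ an object of weight $-c(a)$, leaving weight $c(a)$ on $a$.
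2. Toggle $t$.
3. Split off from each such $a$ an object of weight $c(a)$, restoring weight zero.

By Lemmas 3 and 4, the result realizes $X*(t,c)$. Arrange the at most $2k$ new objects in a path above all roots of the old forest. This gives depth at most $d+2k$, so (3) proves the claim.

Finally, consider any $\pi_A(W)$. By splitting, we may assume that $W=(U,K,w)$ has weights in $\{-1,0,1\}$. Its profile on $U$ arises from $0_U$ by applying $*(t,w|_{\arg(t)})$ for each $t\in K$. It therefore belongs to $G_d(U)$, and its restriction belongs to $G_d(A)$. ∎

## 5. Reasoning tasks and their computational complexity

### 5.1. Deciding history independence

**Theorem 2 (Complexity of history independence).** *History independence of programs, and of local RAT schemas, is PSPACE-complete for every fixed arity bound $k\ge1$. It is EXPSPACE-complete when the arity is unbounded.*

*Proof of the upper bounds.* We are given an arbitrary program. Put $D=k+2kL$. Consider the directed graph of profiles with at most $D$ columns, named from a fixed set. An edge renames columns, pads by one column, drops one column, or applies $*(t,c)$ with values of $c$ in $\{-1,0,1\}$. Let $\mathcal V$ be the set of profiles with at most $k$ columns that are reachable from $0_\emptyset$, up to renaming.

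The algorithm examines every profile $X$ with at most $3k$ columns whose faces all lie in $\mathcal V$. For all instances $t,t'$ over its columns, it checks that:

(a) all faces of $X*(t,1)$ lie in $\mathcal V$;

(b) $(X*(t,1))[1]=X[1]\cdot t$;

(c) the state $X[1]$ satisfies the equations (2) for $t,t'$.

Here $1$ denotes the constant weight function. The algorithm accepts iff all checks succeed.

*Acceptance implies history independence.* We show by induction that every reachable state on $U$ is the first row of a profile on $U$ whose faces lie in $\mathcal V$. Initially we use $0_U$, whose faces arise from $0_\emptyset$ by padding.

After toggling $t$, replace the current profile $X$ by $X*(t,1)$. To examine a face on $B$, restrict to $B\cup\arg(t)$, which has at most $2k$ elements. By (1) and Lemma 4(i), checks (a) and (b) show that this face lies in $\mathcal V$ and has the correct first row. This completes the induction.

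A violation of (2) involves one atom and two instances, and hence at most $3k$ objects. Check (c) excludes it. Lemma 1 now gives history independence.

*History independence implies acceptance.* We first show that $\mathcal V$ is exactly the set of realizable profiles with at most $k$ columns. Every edge of the graph preserves realizability, which gives one inclusion.

Conversely, let $X\in G(A)$ with $|A|\le k$. Take a witness of depth at most $2kL$ from Proposition 3. Start with $0_A$ and toggle the instances over $A$. Then traverse the forest depth first. On entering a node, add its column by padding, and toggle the instances whose deepest argument is that node. On leaving the node, drop its column. Each toggle is performed by $*$, using the weights of the witness.

By Lemmas 3 and 4, the current profile is always that of the assembly built so far, on $A$ and the current branch. It has at most $D$ columns, and at the end it equals $X$. Thus $X\in\mathcal V$.

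By Theorem 1, every profile examined by the algorithm is therefore realizable. Check (a) holds because $*$ preserves realizability. Check (b) follows from Lemmas 3(iii), 3(iv) and 4(ii). Check (c) follows from (1), Lemma 1 and Lemma 3(iv).

*Space.* We have $L\le|\tau|(k(k+1))^k$. By Lemma 4(iii), each state needed to follow an edge has at most

$$|\tau|\bigl((D+2k+1)(k+2)\bigr)^k$$

atoms. This bound is polynomial for fixed $k$ and exponential in general. By Savitch's theorem [6], membership in $\mathcal V$ is decidable in space polynomial in this bound and the program size. Enumerating the checks needs no more space. ∎

*Proof of the lower bounds.* We use the Euler-tour simulation of Lange, McKenzie and Tapp [7]. Take a deterministic one-tape machine that halts on a given input within $s$ cells. We may assume that its head always moves and that its initial configuration is not halting.

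Form the undirected graph of all configurations on $s$ cells, with an edge for each machine step. The component of the initial configuration is a tree with exactly one halting configuration.

A *dart* is a configuration together with an incident edge. The edge is named by a transition rule and a direction, forward or backward, and this name is stored in the head cell. Let $F$ move along the chosen edge and then select the next incident edge in a fixed cyclic order of names. Then $F$ permutes the darts, and the orbit of an initial dart $\delta$ visits every vertex of the tree. Under $F$ or $F^{-1}$, the new content of a cell depends only on the cells within distance two and on the position of the tape ends.

Construct a program with one unary module symbol. Its fluents encode a dart, initially $\delta$. Each load applies $F$, and each unload applies $F^{-1}$. An additional fluent $\mathit{trap}$ becomes permanently true when a load occurs in an accepting configuration.

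If the machine rejects, the trap is never set and the dart is always $F^{|K|}(\delta)$. The program is then history independent. If the machine accepts, let $j$ be least such that $F^j(\delta)$ is accepting. Loading $j$ instances leaves the trap false, whereas loading one more and unloading it makes the trap true. The program is then not history independent.

For polynomial $s$, nullary fluents and polynomial-size formulas suffice. This gives PSPACE-hardness at $k=1$.

For $s=2^n$, use fluents with arguments $(z_0,z_1,x_1,\dots,x_n)$, and run one simulation for each pair $z_0\ne z_1$. Tuples with all $x_i\in\{z_0,z_1\}$ are binary cell addresses, and all other atoms remain false. A neighbouring address is expressed in the same variables by a case distinction on the carry position. The initial tape is described by equality formulas. The trap has the same arguments and tests its own cell. All formulas have polynomial size, which gives EXPSPACE-hardness. ∎

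### 5.2. Goals and the problem for DynProp

Reachability of a goal is undecidable for general quantifier-free programs [4, Theorem 4.2]. History independence makes it decidable.

**Corollary 1.** *Given a history-independent program and a quantifier-free formula $\psi(\bar x)$, consider whether some reachable state, over some finite set, satisfies $\exists\bar x\,\psi$. This problem is PSPACE-complete for fixed $k\ge1$ and EXPSPACE-complete in general.*

*Proof.* By Lemma 3(iv), the restrictions of reachable states are exactly the first rows of realizable profiles. Guess a profile with at most $|\bar x|$ columns. Check that its faces lie in $\mathcal V$ and that its first row satisfies the goal. This is correct by Theorem 1. For hardness, omit the trap from the preceding reduction and ask for an accepting configuration. ∎

The DynProp programs of [4] differ from ours in two respects. Their initialization, on an empty input database, may use first-order formulas. They also permit redundant modifications, which insert a present tuple or delete an absent one.

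**Corollary 2.** *History independence of DynProp programs, as defined in [4], is PSPACE-complete for every fixed bound $k\ge1$ on the input and auxiliary arities. It is EXPSPACE-complete in general.*

*Proof.* Let $q$ be the quantifier depth of the initialization. On empty databases with at least $q+k$ elements, each initialization formula is equivalent to a quantifier-free equality formula. We find it by evaluating each equality pattern. For unbounded $k$ it may be exponentially long, but the vocabulary is unchanged, so the space bound is unaffected.

With these formulas, and without redundant modifications, we have a program in our sense. By (1), it is history independent on all large domains iff it is so on all domains. Apply Theorem 2.

If this test succeeds, it remains to check that no redundant modification changes an atom of a reachable state. A failure is an existential goal, so Corollary 1 applies.

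For each domain with fewer than $q+k$ elements, search the state graph of the original program for a violation of (2) or a redundant modification that changes the state. This fits the same space bounds. For hardness, let redundant modifications do nothing. ∎

### 5.3. Loading order alone

A program is *order independent* if, for every $U$ and $K$, all orders of loading $K$ from $\mathsf{In}_U$ give the same state. This requirement says nothing about unloading.

**Theorem 3.** *Order independence is undecidable for programs, and for local RAT schemas, with $k=2$.*

*Proof.* We reduce from halting of two-counter machines started with zero counters [8]. Each instruction changes the control state and acts on one counter. It increments that counter, decrements it if it is positive, or requires it to be zero.

*Encoding a run.* Use binary module symbols $\mathit{Start}$, $C_1$, $C_2$, and one symbol for each instruction. Informally, $I(u,v)$ is a step from time $u$ to time $v$, and $C_i(u,x)$ says that counter $i$ holds the token $x$ at time $u$.

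An active set defines a labelled graph. Each active $N(a,b)$ gives an edge $a\to b$ labelled $N$, a reverse edge labelled $N^-$, and a loop at $a$ labelled $N^\circ$. Distinct objects are always joined by edges labelled $\neq$.

A *run walk* has label

$$\mathit{Start}\ C_1^\circ C_2^\circ\ I_1\ C_1^\circ C_2^\circ\cdots I_n\ C_1^\circ C_2^\circ,$$

where $I_1,\dots,I_n$ is a path from the initial control state to the halting state. An *error* is a closed walk with one of the following finitely many labels.

(E1) $C_i^-\,I\,C_i\,{\neq}$, where $I$ leaves counter $i$ unchanged.

(E2) $C_i^-\,I\,C_i\,C_i^-\,J\,C_i\,{\neq}$, where $I$ increments counter $i$ and $J$ decrements it.

(E3) A word $\omega$ followed by the word that retraces it, where $\omega$ is $I\,C_i\,C_i^-\,Z$ or $\mathit{Start}\,C_i\,C_i^-\,J$. Here $I$ increments counter $i$, $J$ decrements it, and $Z$ tests it for zero.

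An error of type (E3) exists iff a walk labelled $\omega$ exists.

We claim that the machine halts iff some active set has a run walk and no error. A halting computation gives such a set, with distinct objects for its times and with its counter values as tokens.

Conversely, take an error-free set with a run walk through times $u_0,\dots,u_n$. Fix $i$. The loops allow us to choose tokens $x_j$ with $C_i(u_j,x_j)$. We show by induction that the first $j$ instructions are legal for counter $i$. We also show that, if its value is then $r$, there are tokens $x_0=y_0,\dots,y_r=x_j$ in which consecutive tokens are joined by a walk $C_i^-IC_i$ for some increment $I$ of that counter.

- An increment extends this sequence.
- An instruction that leaves the counter unchanged preserves the token, by (E1).
- At a zero test, (E3) forces $r=0$.
- At a decrement, (E3) forces $r>0$, and (E2) forces $x_{j+1}=y_{r-1}$.

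This proves the claim.

*The program.* We maintain regular path queries under insertions, as in [9]. Take a disjoint union of finite automata, one for the run labels and one for each cyclic shift of each error label. For automaton states $q,q'$, a fluent $R_{q,q'}(x,y)$ says that some walk from $x$ to $y$ takes the automaton from $q$ to $q'$.

No path of the automaton reads two $\neq$ labels, so the initial values are quantifier-free equality formulas. After loading $N(a,b)$, consider a shortest witnessing path in the product of the graph and the automaton. It consists of boundedly many old paths and new edges, joined at $a$ or $b$. The updates are therefore quantifier-free.

A nullary fluent $\mathit{err}$ records whether an error exists. It is initially false. A new error passes through $a$ or $b$, so it is detected using the automata for the cyclic shifts. Under loading, all these fluents depend only on the active set.

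Finally, $\mathit{trap}(x,y)$ becomes permanently true at any load whose source state has a run walk from $x$ to $y$ and has $\mathit{err}$ false. Unloading leaves all fluents unchanged.

If the machine does not halt, no trap is ever set, and the program is order independent. If it halts, take the encoding of its computation together with three instances on fresh objects that form an error (E1). Loading the computation first sets a trap. Loading the error first does not. ∎

## 6. Related work

*Reconfigurable harnesses.* Ji's loading-order theorem [1] gives sufficient conditions for two modules in a fixed catalogue. It covers static laws and nondeterministic initializers, which we exclude. Our test is exact for local schemas and covers arbitrarily many interacting instances. Cordis [2] obtains reversibility from a programming discipline and works up to observational equivalence. We decide whether given laws produce identical states.

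*Dynamic programs.* The closest work is [4]. Besides the two unary cases, it shows that history independence is undecidable for first-order updates with binary input. For unary auxiliary relations, its method shrinks a large counterexample. Our method instead constructs an inductive invariant. Symmetry arguments also underlie the lower bounds for invariant initialization in [10]. Groups arise in a different way in [12], which characterizes the regular languages maintainable by quantifier-free updates with unary auxiliary relations.

*Sources of the method.* Gluing along shared vertices and replacing vertices by twins are standard in the theory of graph algebras [13]. Cancellation of symmetric parts is familiar from modular homomorphism counting [14]. The alternating sum in Theorem 1 is the usual decomposition by commuting projections, as for the FI♯-modules of [15]. Invariants that constrain all small restrictions of a state are used in view abstraction [16]. The new step is to glue along columns of weight zero. This makes restriction additive, so that such an invariant always exists for a history-independent program.

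## 7. Discussion and conclusion

### 7.1. Limitations

Local schemas have no ordinary actions, static laws, nonexecutability laws or nondeterministic initializers, and their initial state is defined by equality formulas. Some restrictions are necessary. If unloading could be blocked, history independence of the executable histories would include order independence, which is undecidable by Theorem 3. Quantified updates also lead to undecidability [4].

History independence here concerns all fluents. We do not settle the other question left open in [4], which is emptiness for programs whose query alone is promised to be independent of the history.

### 7.2. Future work

Lemma 2 suggests that history-independent programs can only count modulo a constant. An exact logical description of their expressive power would explain which shared state a harness can maintain without retaining traces of earlier modules. It would also be useful to extend the test to ordinary actions between reconfigurations.

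### 7.3. Conclusion

For local RAT schemas, one finite computation determines whether loading and unloading leave a trace, for catalogues of every size. At fixed arity it needs only polynomial space. Reversibility makes this possible: it yields the groups behind Theorem 1, whereas commutativity of loading alone gives an undecidable problem.

## References

[1] J. Ji. Reconfigurable action theories: A formal foundation for dynamically composable agent harnesses. arXiv:2611.12300, 2026.

[2] Y. Shi, W. Zhang, T. Cui. A programming paradigm for spatiotemporal composability. arXiv:2608.25512, 2026.

[3] S. Patnaik, N. Immerman. Dyn-FO: A parallel, dynamic complexity class. *J. Comput. Syst. Sci.* 55, 1997.

[4] T. Schwentick, N. Vortmeier, T. Zeume. Static analysis for logic-based dynamic programs. *CSL 2015*, LIPIcs 41, 308–324. Numbering follows arXiv:1507.04537.

[5] W. Gelade, M. Marquardt, T. Schwentick. The dynamic complexity of formal languages. *ACM Trans. Comput. Log.* 13, 2012.

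[6] W. Savitch. Relationships between nondeterministic and deterministic tape complexities. *J. Comput. Syst. Sci.* 4, 1970.

[7] K.-J. Lange, P. McKenzie, A. Tapp. Reversible space equals deterministic space. *J. Comput. Syst. Sci.* 60, 2000.

[8] M. Minsky. *Computation: Finite and Infinite Machines.* Prentice-Hall, 1967.

[9] P. Muñoz, N. Vortmeier, T. Zeume. Dynamic graph queries. *ICDT 2016*.

[10] T. Zeume, T. Schwentick. On the quantifier-free dynamic complexity of reachability. *Inf. Comput.* 240, 2015.

[11] J. Nešetřil, P. Ossona de Mendez. Tree-depth, subgraph coloring and homomorphism bounds. *Eur. J. Comb.* 27, 2006.

[12] C. Barloy, F. Tschirbs, N. Vortmeier, T. Zeume. Algebraic characterizations of classes of regular languages in DynFO. arXiv:2601.18429, 2026.

[13] L. Lovász. *Large Networks and Graph Limits.* American Mathematical Society, 2012.

[14] J. Faben, M. Jerrum. The complexity of parity graph homomorphism: An initial investigation. *Theory Comput.* 11, 2015.

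[15] T. Church, J. Ellenberg, B. Farb. FI-modules and stability for representations of symmetric groups. *Duke Math. J.* 164, 2015.

[16] P. A. Abdulla, F. Haziza, L. Holík. All for the price of few. *VMCAI 2013*.
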